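# On the Critical Compression Level of Error-Compensated Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers share one convex loss, full-precision local SGD admits a step size of order $1/L$ for every communication period $p$. Existing analyses of local SGD with error-compensated compression lose this property. We determine how accurate the compressor must be to keep it. For double compression with $\delta$-contraction operators, all periods are safe if and only if $\delta\ge\delta^*=20\sqrt6-48\approx0.9898$. Above this level, the method attains the full-precision convergence rate. Slightly below it, the shortest unsafe period is $\exp(\Theta(1/(\delta^*-\delta)))$. When only the workers compress, the critical level is $24/25$ for general operators and $k/d=3/4$ for top-$k$ sparsification. Finally, a damped server step makes all periods safe at any compression level, and we identify the necessary damping within a constant factor.

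## Introduction

In Federated Learning with identical data, $K$ workers and a server solve

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi}F(x;\xi).\tag{1}$$

Local SGD lets each worker take $p$ stochastic gradient steps between communications. Gao, Xu, and Huang (2021) also compress the resulting model differences in both directions, with error compensation at the workers and at the server. Their theorem requires the step size to satisfy $\eta Lp=O(\delta^2)$. The restriction on $\eta Lp$ remains even if the compressor is almost exact.

For a convex loss, full-precision local SGD has no such restriction. This is why its optimization error decays with the number of iterations $T$ rather than with the number of rounds $R=T/p$. We therefore ask: *How accurate must the compressor be for the communication period to remain unrestricted?*

The difficulty is that a long local run does not behave like a gradient step. On a convex function it can follow a half circle, and a small compression error can then start another half circle. Table 1 summarizes our answer.

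| Analysis | Compression | Condition |
|---|---|---|
| Woodworth et al. (2020) | none | every $p$ |
| Basu et al. (2019) | workers | bounded gradients |
| Gao, Xu, and Huang (2021) | double | $\eta Lp=O(\delta^2)$ |
| Li and Li (2022) | workers or double | $\eta Lp=O(1)$ |
| This paper | double | every $p$ iff $\delta\ge20\sqrt6-48$ |
| This paper | workers | every $p$ iff $\delta\ge24/25$ |
| This paper | top-$k$ at the workers | every $p$ if $k\ge\frac34d$, but not if $14\le k\le\frac34d-4$ |

Table 1: Restrictions on the period. The three earlier compressed analyses also cover non-convex losses.

Our contributions are as follows:

- We prove that sufficiently accurate biased compression preserves the full-precision rate of local SGD at every period. To our knowledge, this is the first such guarantee.
- We construct strongly convex losses on which the method oscillates forever. They show that the critical levels are sharp, including the one for top-$k$.
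- We determine how the shortest unsafe period grows near $\delta^*$, and how much server damping removes the restriction.

## Related Works

**Local SGD with Long Periods** Woodworth et al. (2020) give the full-precision convex rate, and Glasgow, Yuan, and Ma (2022) give a matching lower bound for the last iterate. Sadchikov et al. (2024) improve the rate for nearly quadratic losses, and we use their decomposition. Khaled et al. (2025) allow any period when the server step is at most one. Like their analysis, our Lemma 3 retains the negative squared length of the local update. These works do not compress.

**Error-Compensated Compression** Double compression with error compensation appears in Tang et al. (2019), and our virtual iterate follows Stich, Cordonnier, and Jaggi (2018). Berg Thomsen, Taylor, and Dieuleveut (2025, 2026) give tight analyses without local steps. The ratio $\kappa$ defined below occurs in their single-worker optimal step size. Condat, Maranjyan, and Richtárik (2026) combine local training with double compression for unbiased operators. Phuong and Phong (2020) use operators that enlarge their input as counterexamples, as our Theorem 2 does.

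**Geometry of Local Updates** Charles and Rush (2021) show that multi-step updates need not form a gradient field. Daniilidis, Ley, and Sabourau (2010) exhibit spiralling gradient orbits of convex functions, an idea behind our construction. Our Lemma 2 is a multi-step form of the basic inequality of Beck and Teboulle (2009), with a logarithmic gain.

## Preliminaries

**Assumption 1.** *The function $f$ is convex and $L$-smooth, with a minimizer $x^*$ and minimum $f^*$.*

**Assumption 2.** *All workers sample independently from the same distribution. Their stochastic gradients are unbiased and have variance at most $\sigma^2$.*

We write $B=\|x_0-x^*\|$ and $T=pR$. We fix a decomposition

$$f(x)=\tfrac12x^\top Hx+\varphi(x),$$

where $H\succeq0$ and $\varphi$ is convex and $\Lambda$-smooth. The choice $H=0$, $\Lambda=L$ is always available.

**Definition 1** (Stich, Cordonnier, and Jaggi 2018). *An operator $Q$ is a $\delta$-contraction, where $0<\delta\le1$, if $\|v-Q(v)\|^2\le(1-\delta)\|v\|^2$ for all $v$.*

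Top-$k$ keeps the $k$ entries of largest magnitude and is a $(k/d)$-contraction.

## Compressed Local SGD with an Arbitrary Period

### Convergence Above the Critical Level

In Algorithm 1, $Q_j$ is a $\delta_j$-contraction and $\beta\in(0,1]$ is a server step. The case $\beta=1$, $Q_1=Q_2$ is Algorithm 1 of Gao, Xu, and Huang (2021).

**Algorithm 1** Set all residuals to zero. For $r=0,\dots,R-1$:

1. Worker $i$ takes $p$ SGD steps of size $\eta$ from $x^{(i)}_{r,0}=x_r$ and forms $\Delta_r^{(i)}=x_r-x^{(i)}_{r,p}$.
2. It sets $v_r^{(i)}=\Delta_r^{(i)}+e_r^{(i)}$, sends $Q_1(v_r^{(i)})$, and stores $e_{r+1}^{(i)}=v_r^{(i)}-Q_1(v_r^{(i)})$.
3. The server sets $v_r=\frac1K\sum_iQ_1(v_r^{(i)})+e_r$, broadcasts $Q_2(v_r)$, and stores $e_{r+1}=v_r-Q_2(v_r)$.
4. All workers set $x_{r+1}=x_r-\beta Q_2(v_r)$.

Define

$$\varepsilon_j=\sqrt{1-\delta_j},\qquad \kappa_j=\frac{1+\varepsilon_j}{1-\varepsilon_j},\qquad \Gamma=\beta\kappa_1\kappa_2,\qquad \omega_p=\frac1{2(1+\ln p)}.$$

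Let $\mathcal G$ be the average of $\mathbb Ef(x^{(i)}_{r,s})-f^*$ over all $i$, $r$ and $1\le s\le p$. Let $\hat x$ be the average of the same iterates. Forming $\hat x$ takes one uncompressed average at the end.

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta\le1/(2L)$ and let $p$ be arbitrary. Suppose one of the following holds:*

- *(a) $\beta=1$ and $m:=3-2\Gamma+\omega_p>0$.*
- *(b) $\beta=1$, $Q_1$ is top-$k$ with $k\ge\frac34d$, and $Q_2$ is the identity. Here $m:=\omega_p+\frac14(\frac kd-\frac34)$.*
- *(c) $\Gamma\le\frac12$. Here $m:=1$.*

*Then, for an absolute constant $C$,*

$$\mathcal G\le\frac C{m^2}\Big(\frac{B^2}{\beta\eta T}+\eta\sigma^2\Big),\tag{2}$$

$$\mathbb Ef(\hat x)-f^*\le\frac C{m^2}\Big(\frac{B^2}{\beta\eta T}+\frac{\beta\eta\sigma^2}K+\Lambda p\eta^2\sigma^2+\frac{\eta\sigma^2}{\beta R}\Big).\tag{3}$$

*The last term of (3) can be omitted if $H=0$.*

Since $\delta_j=4\kappa_j/(1+\kappa_j)^2$, the equation $\kappa_1\kappa_2=3/2$ gives $\delta^*=20\sqrt6-48$ when $\delta_1=\delta_2$. It gives $\delta_1=24/25$ when $\delta_2=1$. Tuning $\eta$ in (2) and (3) yields the following.

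**Corollary 1.** *Let $\beta=1$, and fix either $\Gamma<3/2$ or, in case (b), $k/d>3/4$. For every $p$, a suitable $\eta$ gives*

$$\mathbb Ef(\hat x)-f^*=O\Big(\frac{LB^2}T+\frac{\sigma B}{\sqrt{KT}}+\min\Big\{\frac{\sigma B}{\sqrt T},\frac{(L\sigma^2B^4)^{1/3}}{p^{1/3}R^{2/3}}\Big\}\Big).$$

*Moreover, if $\eta=B\sqrt K/(\sigma\sqrt T)\le1/(2L)$, the error is $O(\sigma B/\sqrt{KT})$ whenever $R\ge K+(\Lambda B/\sigma)K^{3/2}T^{1/2}$.*

The first bound is the full-precision rate. Under the condition $\eta Lp=O(1)$, its first term would be $p$ times larger. That condition would also require $R=\Omega((LB/\sigma)\sqrt{KT})$ in the second statement, however close $f$ is to a quadratic.

### Failure Below the Critical Level

Call a period *safe* for a class of compressors if, with $\sigma=0$ and $\eta=1/(2L)$, we have $\mathcal G\to0$ as $R\to\infty$ for every $f$ satisfying Assumption 1 and every $x_0$. In the next two theorems, $\sigma=0$, $\eta=1/(2L)$, $\beta=1$, and $K$ is arbitrary.

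**Theorem 2.** *Let $d\ge4$, $\Gamma>3/2$ and $\gamma=\min\{\Gamma-\frac32,\frac14\}$. For an absolute constant $C$ and every $p\ge e^{C/\gamma}$, there are an $L$-smooth strongly convex $f$, a point $x_0$, and $\delta_j$-contractions $Q_j$ such that $\liminf_R\mathcal G>0$. If $\delta_1=\delta_2$, one can take $Q_1=Q_2$.*

Theorem 1(a) covers every $p$ when $\Gamma\le3/2$. Otherwise it covers every $p<\exp(1/(4\Gamma-6)-1)$. Hence the two theorems match.

**Corollary 2.** *For double compression with $\delta$-contractions, $\beta=1$ and $d\ge4$, all periods are safe if and only if $\delta\ge\delta^*$. As $\delta\uparrow\delta^*$, the shortest unsafe period is $\exp(\Theta(1/(\delta^*-\delta)))$. When only the workers compress, the same statements hold with $24/25$ in place of $\delta^*$.*

The operator in Theorem 2 is a worst-case one, but the same failure occurs for top-$k$.

**Theorem 3.** *Let $14\le k\le\frac34d-4$. Let $Q_1$ be top-$k$, and let $Q_2$ be top-$k$ or the identity. For every sufficiently large $p$, there are an $L$-smooth strongly convex $f$ and a point $x_0$ such that $\liminf_R\mathcal G>0$.*

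If $K=1$, or if $\sigma=0$ and all workers break ties alike, the server's top-$k$ changes nothing. Thus $3/4$ is also the critical fraction for double top-$k$ in those cases. For double top-$k$ with several noisy workers, our results only place it between $3/4$ and $\delta^*$.

Below the critical level, Theorem 1(c) restores every period with $\beta=1/(2\kappa_1\kappa_2)$. The next result shows that this step is within a factor of four of the largest possible one. It also shows that quadratics do not reveal the constant $3/2$.

**Proposition 1.** *On convex quadratics, all periods are safe if $\Gamma<2$, and all sufficiently long periods are unsafe if $\Gamma>2$.*

Alternatively, one can compress the remaining error repeatedly, as in Huang et al. (2022). Since $e^{-5}<1-\delta^*$, Corollary 1 then holds with $\lceil5/\delta\rceil$ messages per round in each direction, independently of $p$ and $T$.

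## Conclusions

For convex losses, error-compensated local SGD has a critical compression level. Above it, the method keeps the full-precision rate at every period. Below it, long periods can prevent convergence even without noise. These are worst-case statements, and the unsafe periods near the threshold are very long. Local momentum and the exact threshold for noisy double top-$k$ remain open.

## Appendix

Throughout, $\Phi(x)=x-\eta\nabla f(x)$ and $S=\Phi^p$.

### Proof of Theorem 1

Let $\mathbb E_r$ condition on the history before round $r$. Put

$$[\![a]\!]^2=\frac1K\sum_i\sum_{r<R}\mathbb E\|a_r^{(i)}\|^2,\qquad D=[\![\Delta]\!],\qquad N^2=T\eta^2\sigma^2.$$

Let $\bar\Delta_r$ be the average of the $\Delta_r^{(i)}$, and let $\tilde e_r=\beta(e_r+\frac1K\sum_ie_r^{(i)})$. The updates give

$$x_{r+1}-\tilde e_{r+1}=x_r-\tilde e_r-\beta\bar\Delta_r.\tag{4}$$

Co-coercivity gives $\|\Phi x-\Phi y\|^2\le\|x-y\|^2-\eta\|x-y\|_H^2$. Each noisy step adds at most $\eta^2\sigma^2$ to the expected squared distance from the exact run. Summing, and using $\eta H\preceq I$, we get for $s\le p$

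$$\mathbb E_r\|x_{r,s}^{(i)}-\Phi^sx_r\|^2\le p\eta^2\sigma^2,\qquad\sum_{s=1}^p\mathbb E_r\|x_{r,s}^{(i)}-\Phi^sx_r\|_H^2\le p\eta\sigma^2.\tag{5}$$

**Lemma 1.** *We have $[\![e^{(i)}+e]\!]\le\frac12(\kappa_1\kappa_2-1)D$, and hence $[\![\tilde e]\!]\le\frac12(\Gamma-\beta)D$.*

*Proof.* Let $A=[\![(e^{(i)}_{r+1})_r]\!]$, which is at least $[\![e^{(i)}]\!]$. Contraction gives $A\le\varepsilon_1(A+D)$, so $A\le\frac12(\kappa_1-1)D$. The messages $\Delta_r^{(i)}+e_r^{(i)}-e_{r+1}^{(i)}$ therefore have norm at most $\kappa_1D$. The same argument at the server gives $[\![e]\!]\le\frac12(\kappa_2-1)\kappa_1D$. Add the two bounds. ∎

**Lemma 2.** *For $y=S(x)$, $G=x-y$ and any $z$,*

$$2\eta p\,(f(y)-f(z))\le2\langle G,x-z\rangle-(1+\omega_p)\|G\|^2.$$

*Proof.* Let $u_s=\Phi^sx$ and $g_s=\nabla f(u_s)$. Convexity and the descent lemma give

$$2\eta(f(u_s)-f(z))\le\|u_s-z\|^2-\|u_{s+1}-z\|^2+\eta^2\|g_s\|^2,$$

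$$f(u_s)\ge f(y)+\tfrac34\eta\sum_{j=s}^{p-1}\|g_j\|^2.$$

Summing over $s<p$ yields

$$2\eta p\,(f(y)-f(z))\le2\langle G,x-z\rangle-\|G\|^2-\tfrac12\eta^2\sum_{j<p}(j+1)\|g_j\|^2.$$

By Cauchy–Schwarz, $\|G\|^2\le(1+\ln p)\,\eta^2\sum_j(j+1)\|g_j\|^2$. ∎

**Lemma 3.** *We have $2\eta T\mathcal G\le B^2/\beta+2N^2+(\Gamma-1)D^2$.*

*Proof.* Expand $\|x_R-\tilde e_R-x^*\|^2\ge0$ using (4), and apply Lemma 1:

$$2\sum_r\mathbb E\langle\bar\Delta_r,x_r-x^*\rangle\le B^2/\beta+\Gamma D^2.\tag{6}$$

For one SGD step $x\to x^+$, Lemma 2 with $p=1$ and smoothness give

$$2\eta(\mathbb Ef(x^+)-f^*)\le\|x-x^*\|^2-\mathbb E\|x^+-x^*\|^2+2\eta^2\sigma^2.$$

Summing over all local steps shows that the left side of (6) is at least $2\eta T\mathcal G+D^2-2N^2$. ∎

**Lemma 4.** *For one worker using top-$k$ with $k\ge\frac34d$, any inputs $\Delta_r$, and residuals with $e_{-1}=e_0=0$,*

$$2\sum_{r<R}\langle\Delta_r,e_r-e_{r-1}\rangle\le\Big(1-\tfrac14\big(\tfrac kd-\tfrac34\big)\Big)\sum_{r<R}\|\Delta_r\|^2.$$

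*Proof.* Let $t_r$ be the $k$-th largest magnitude in $\Delta_r+e_r$. Fix a coordinate. Let $\chi_r=1$ if it is held back in round $r$, and let $\chi_r=0$ otherwise or if $r<0$. Write $a,b,c,\Delta$ for its entries in $e_{r-1},e_r,e_{r+1},\Delta_r$. Define

$$\Psi_r=(b-a)^2+b^2+\chi_{r-1}a^2,\qquad Z=2\Delta(b-a)-\Delta^2+\Psi_{r+1}-\Psi_r.$$

We claim that $Z\le(2\chi_r+\chi_{r-1}+\chi_{r-2}-1)t_r^2$. There are three cases.

- If $\chi_r=0$, then $c=0$ and $Z\le-(\Delta-b+a)^2\le0$. If also $\chi_{r-1}=\chi_{r-2}=0$, then $a=b=0$ and $Z=-\Delta^2\le-t_r^2$.
- If $\chi_r=1$ and $\chi_{r-1}=0$, then $b=0$, $\Delta=c$ and $|c|\le t_r$. Thus $Z=c^2-2ca-a^2\le(1+\chi_{r-2})t_r^2$.
- If $\chi_r=\chi_{r-1}=1$, then $\Delta=c-b$ and $Z=c^2+2c(b-a)-2(b-a)^2-b^2\le\frac32t_r^2$.

Sum over coordinates and rounds, using $\Psi_0=0\le\Psi_R$ and $\|e_{r+1}\|^2\le\frac d4t_r^2$:

$$\sum_r\big(2\langle\Delta_r,e_r-e_{r-1}\rangle-\|\Delta_r\|^2\big)\le-(4k-3d)\sum_rt_r^2\le-16\big(\tfrac kd-\tfrac34\big)\sum_r\|e_r\|^2.$$

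This proves the lemma if $\sum\|e_r\|^2\ge\frac1{64}\sum\|\Delta_r\|^2$. Otherwise, Cauchy–Schwarz bounds the left side of the lemma by $\frac12\sum\|\Delta_r\|^2$. ∎

**Step 1: Stability.** We show that

$$D^2=O\big((B^2/\beta+N^2)/m^2\big).\tag{7}$$

In case (c), this follows from Lemma 3 and $\mathcal G\ge0$.

In cases (a) and (b), we have $\Gamma\le3$. Put $J_0^{(i)}=0$ and $J_r^{(i)}=e_r^{(i)}+e_r-e_{r-1}^{(i)}-e_{r-1}$. Lemma 1 gives $[\![J]\!]\le(\Gamma-1)D\le2D$. Cauchy–Schwarz in case (a), or Lemma 4 in case (b), gives

$$\frac2K\sum_{i,r}\mathbb E\langle\Delta_r^{(i)},J_r^{(i)}\rangle\le(1+\omega_p-m)D^2.$$

Let $y_r=S(x_r)$, $y_{-1}=x^*$ and $G_r=x_r-y_r$. By (5), $[\![G-\Delta]\!]\le N$. For $r\ge1$, (4) gives

$$x_r-y_{r-1}=G_{r-1}-\bar\Delta_{r-1}+\frac1K\sum_iJ_r^{(i)}.$$

Apply Lemma 2 with $x=x_r$ and $z=y_{r-1}$, and sum over $r$. The function values telescope to a nonnegative number, so

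$$(1+\omega_p)[\![G]\!]^2\le2(B+N)[\![G]\!]+4ND+(1+\omega_p-m)D^2.$$

If $D\ge N$, use $[\![G]\!]^2\ge D^2-2DN$ and $[\![G]\!]\le2D$ to obtain $mD\le4B+11N$. The same bound holds if $D<N$, because $m\le3/2$. This proves (7), and Lemma 3 then gives (2).

**Step 2: Removing the residuals.** Bound (3) follows from (2) and convexity if $\eta\Lambda p>1/4$, or if $H\ne0$ and $\beta R<1$. Assume neither holds.

Let $W=I-\eta H$ and $P=I-W^p$. Define $c_0=0$ and

$$c_{r+1}=(I-\beta P)c_r+\tilde e_{r+1}-\tilde e_r.$$

Then

$$\tilde e_r-c_r=\beta P\sum_{j<r}c_j=\sum_{j<r}\beta P(I-\beta P)^{r-1-j}\tilde e_j.$$

Apply Young's convolution inequality and Cauchy–Schwarz in each eigenspace of $P$. Since $[\![\tilde e]\!]\le D$, they give, respectively,

$$[\![c]\!]\le2D,\qquad\mathbb E\Big\|\sum_{r<R}c_r\Big\|_P^2\le D^2/\beta.\tag{8}$$

Put $\mu_{r,s}=\mathbb E_rx_{r,s}^{(i)}$, which does not depend on $i$, and $u_{r,s}=\mu_{r,s}-W^sc_r$. Abbreviate $u=u_{r,s}$, $u^+=u_{r,s+1}$ and $X=x_{r,s}^{(i)}$. Then $u^+=u-\eta g$ with $g=Hu+\mathbb E_r\nabla\varphi(X)$. Use convexity and smoothness of the quadratic at $u$, and of $\varphi$ at $X$:

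$$f(u^+)-f^*\le\langle g,u^+-x^*\rangle+(\tfrac L2+\Lambda)\|u^+-u\|^2+\Lambda\mathbb E_r\|u-X\|^2.$$

Since $\frac L2+\Lambda\le\frac1{2\eta}$, (5) implies

$$f(u^+)-f^*\le\frac{\|u-x^*\|^2-\|u^+-x^*\|^2}{2\eta}+\Lambda(\|c_r\|^2+p\eta^2\sigma^2).$$

By (4),

$$u_{r+1,0}=(1-\beta)u_{r,0}+\beta u_{r,p}+\frac\beta K\sum_i(x_{r,p}^{(i)}-\mu_{r,p}).$$

The last term is conditionally centered, with variance at most $\beta^2p\eta^2\sigma^2/K$. Let $\hat u$ be the average of $u_{r,s}$ over $r<R$ and $1\le s\le p$. Convexity of the squared norm and telescoping give

$$\mathbb Ef(\hat u)-f^*\le\frac{B^2}{2\beta\eta T}+\frac{\beta\eta\sigma^2}{2K}+\Lambda\Big(\frac{4D^2}R+p\eta^2\sigma^2\Big).\tag{9}$$

**Step 3: Returning to $\hat x$.** Write $w=\hat x-\hat u=w_1+w_2$, where

$$w_1=\frac1T\Big(\sum_{s=1}^pW^s\Big)\sum_rc_r,\qquad w_2=\frac1{KT}\sum_{i,r,s}(x_{r,s}^{(i)}-\mu_{r,s}).$$

We have $\sum_sW^s\preceq pI$ and $\eta H\sum_sW^s\preceq P$. The contributions of different pairs $(i,r)$ to $w_2$ are orthogonal in expectation. Hence (8) and (5) give

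$$\mathbb E\|w_1\|^2\le\frac{4D^2}R,\quad\mathbb E\|w_1\|_H^2\le\frac{D^2}{\beta\eta TR},\quad\mathbb E\|w_2\|^2\le\frac{p\eta^2\sigma^2}{KR},\quad\mathbb E\|w_2\|_H^2\le\frac{\eta\sigma^2}{KR}.$$

Adding the smoothness inequalities at $\hat u\pm w$ and using $f(\hat u-w)\ge f^*$ gives

$$f(\hat x)-f^*\le2(f(\hat u)-f^*)+\|w\|_H^2+\Lambda\|w\|^2.$$

Together with (7) and (9), this proves (3). The $H$-norm terms vanish if $H=0$. ∎

### A Convex Loss with Prescribed Local Runs

**Lemma 5.** *Let $V\subset\mathbb R^d$ be a subspace of codimension greater than $\ell$, and let $u\perp V$ be a unit vector. Let $a,b$ and $a_j,b_j,z_j$ $(1\le j\le\ell)$ be points of $V$ of norm at most $M$, where $M\ge1$ and $a_j\ne z_j$. Put*

$$\mathcal C=\operatorname{conv}\{b_1,\dots,b_\ell\},\qquad\mathcal H_j=\{x\in V:\|x-z_j\|\le\|x-a_j\|\}.$$

*For some $\rho\in(0,1)$, let $\mathcal B_j$ be the ball in $V$ with center $z_j$ and radius $2\rho$. Suppose that:*

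- *every point of $\mathcal B_j$ has $b_j$ as its nearest point in $\mathcal C$;*
- *$\mathcal H_j$ contains $\mathcal C$, all the balls $\mathcal B_i$, and all $a_i$ with $i\ne j$.*

*Let $\eta=1/(2L)$, $0<\zeta<\rho$ and $p\ge(e^{1/\rho}/\zeta)^C$, where $C$ depends only on $\ell$ and $M$. Then there are an $L$-smooth strongly convex $f$ and a number $\lambda\ge1/\zeta$ such that*

$$\|S(x)-b_j\|\le\zeta\ \text{ whenever }\|x-a_j\|\le\rho/2,\qquad\|S(a+\lambda u)-b\|\le\zeta.$$

*Proof.* Constants below depend only on $\ell$ and $M$. Let $\tau$ be a sufficiently small constant multiple of $\zeta$. We use two standard facts about the gradient flow of a smooth convex function. It is nonexpansive, and its optimality gap at time $t$ is at most $\|x(0)-x^*\|^2/(2t)$.

*A half turn.* For $A=4\pi M/\rho$, define on $\mathbb R^2$

$$h(w)=\frac12\int_0^\pi e^{-A\alpha}(w_1\sin\alpha-w_2\cos\alpha)_+^2\,d\alpha.$$

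This function is convex, is $1$-smooth, and vanishes on the ray $\mathcal R=\{w_1\le0,\ w_2=0\}$. The expression in parentheses is $\|w\|$-Lipschitz in $\alpha$ and has maximum $\operatorname{dist}(w,\mathcal R)$. Therefore, for $w\ne0$,

$$h(w)\ge e^{-\pi A}\operatorname{dist}(w,\mathcal R)^3/(16\|w\|).\tag{10}$$

In polar coordinates with $0\le\theta\le\pi$, we have $h=\frac12r^2\psi(\theta)$, where

$$\psi(\theta)=e^{-A\theta}\int_0^{\pi-\theta}e^{-As}\sin^2s\,ds,\qquad\psi'\le-A\psi.$$

The flow satisfies $\dot r=-r\psi$ and $\dot\theta=-\psi'/2\ge A\psi/2$, and $\theta=\pi$ is stationary. Starting from $(r_0,0)$, its radius therefore stays in $[r_0e^{-2\pi/A},r_0]$.

*Several half turns.* Choose orthonormal vectors $q_1,\dots,q_\ell$ perpendicular to $V$ and $u$. On $Y=V\oplus\operatorname{span}\{q_j\}$, define

$$F_1(x)=\sum_jh\Big(\Big\langle\frac{a_j-z_j}{\|a_j-z_j\|},\,x-\frac{a_j+z_j}2\Big\rangle,\ \langle q_j,x\rangle\Big).$$

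It vanishes on $\bigcap_j\mathcal H_j\supset\mathcal C$, so all trajectories considered below are bounded. By (10), at a time $t_1=O(e^{\pi A}/\tau^3)$ every argument of $h$ is within $\tau$ of $\mathcal R$.

The flow of the $j$-th term from $a_j$ keeps its $V$-component in $[a_j,z_j]$. This segment lies in every other $\mathcal H_i$, so the other terms and their gradients vanish along the path. The path is thus the flow of $F_1$. At time $t_1$ it is within $2\pi M/A+2\tau\le\rho$ of $z_j$. By nonexpansiveness, any start within $\rho$ of $a_j$ is then within $2\rho$ of $z_j$. Its $q$-coordinates are $O(\tau)$, so it is within $O(\tau)$ of some $x'\in\mathcal B_j$.

*A slow projection.* Let $F=F_1+\frac\nu2\operatorname{dist}(\cdot,\mathcal C)^2$ with $\nu=\tau/t_1$. By monotonicity of $\nabla F_1$, the new term changes the flow by $O(\tau)$ up to time $t_1$. The flow of $F$ from $x'$ is exactly $b_j+e^{-\nu t}(x'-b_j)$, since this segment lies in every $\mathcal H_i$. Hence at time $t_2=t_1+1/(\nu\tau)$, every start within $\rho$ of $a_j$ is within $O(\tau)$ of $b_j$.

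*Discretization.* Let $f_0$ be the sum of $\frac{t_2}{\eta p}(F+\frac1{2p}\|\cdot\|^2)$ on $Y$ and $\frac L2\|\cdot\|^2$ on $Y^\perp$. The hypothesis makes $p$ larger than any required constant multiple of $t_2^2/\tau$. In particular, $f_0$ is $L$-smooth and strongly convex.

On $Y$, one gradient step differs from the flow over time $t_2/p$ by $O(t_2^2/p^2)$. Gradient steps are nonexpansive, so the $p$-step map $S_0$ differs from the flow at time $t_2$ by $O(\tau)$. On $Y^\perp$, $S_0$ is multiplication by $2^{-p}$.

*The initial point.* On $Y$, a gradient step is the identity minus an $O(t_2/p)$-Lipschitz map, whose value at $0$ is $O(t_2/p)$. It is therefore invertible, and $z=S_0^{-1}(b)\in Y$ satisfies $\|z\|\le e^{O(t_2)}\le2^{p/4}$.

Choose $\lambda>0$ so that $a+\lambda u$ and $z+2^{p/2}u$ have equal norms. Then $\lambda\ge1/\zeta$. Both vectors make an angle $O(2^{-p/4})$ with $u$, so a rotation $\Omega$ with $\|\Omega-I\|=O(2^{-p/4})$ takes the first to the second. Set $f=f_0\circ\Omega$. Then $S=\Omega^{-1}S_0\Omega$, and

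$$S(a+\lambda u)=\Omega^{-1}(b+2^{-p/2}u).$$

The rotation moves bounded sets by $O(\tau)$, so both conclusions follow. ∎

### Proof of Theorem 2

Decrease $\varepsilon_1,\varepsilon_2$ proportionally if necessary, so that $\Gamma=\frac32+\gamma\le\frac74$. It suffices to take $d=4$, since extra coordinates can carry a separate quadratic and stay at zero. All workers coincide.

Let $Q_j(v)=(1+\varepsilon_j)v$, except at two inputs specified below. Multiply $x_r$, the worker residual, the server residual and $-S(x_r)$ by $(-1)^{r-1}$, and call the results $X,E_1,E_2,s$. In each coordinate,

$$v_1=X+s+E_1,\qquad v_2=(1+\varepsilon_1)v_1+E_2,$$

$$(X,E_1,E_2)^+=\big((1+\varepsilon_2)v_2-X,\ \varepsilon_1v_1,\ \varepsilon_2v_2\big).\tag{11}$$

This map is linear in $(X,E_1,E_2,s)$ and has nonnegative coefficients. For $s=1$, it has the fixed point

$$X^\circ=\frac\Gamma{2-\Gamma},\qquad E_1^\circ=\frac{\varepsilon_1(X^\circ+1)}{1-\varepsilon_1},\qquad E_2^\circ=\frac{\varepsilon_2\kappa_1(X^\circ+1)}{1-\varepsilon_2}.$$

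Here $3+8\gamma\le X^\circ\le7$, $E_j^\circ\le14\varepsilon_j$ and $v_1,v_2\le14$.

Apply Lemma 5 with $V$ the first axis, $\rho=\gamma/2$, $\zeta=\rho/28$, and

$$a_\pm=\pm X^\circ,\quad b_\pm=\mp1,\quad z_\pm=\mp(1+2\rho),\quad a=0,\quad b=X^\circ-E_1^\circ-E_2^\circ.$$

The hypotheses hold because $X^\circ\ge3+10\rho$.

Start at $x_0=\lambda u$. Redefine the operators at their two inputs of round $0$ so that the residuals become $E_1^\circ$ and $E_2^\circ$ on the first axis. Both inputs have norm above $200$, so contraction is preserved. If $\delta_1=\delta_2$, the inputs are distinct and one operator serves both roles. By (4), $x_1$ is within $\zeta$ of $a_+$.

Call the fixed point on the first axis, with zeros elsewhere, the nominal state. Suppose that in every coordinate the deviation from it is at most $\zeta(X^\circ,E_1^\circ,E_2^\circ)$, as holds in round $1$. Then $x_r$ is within $14\zeta=\rho/2$ of the appropriate $a_\pm$. By Lemma 5, $s$ is within $\zeta$ of its nominal value. The two exceptional inputs are too large to recur. Nonnegativity in (11) therefore gives the same deviation bound in the next round.

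Thus $S(x_r)$ alternates forever between neighborhoods of $-1$ and $1$. Strong convexity gives $\liminf\mathcal G>0$. ∎

### Proof of Theorem 3

Write $k=3n_1+2n_2$ with $n_2\in\{2,3,4\}$ and $n_1\ge2$. Then $4(n_1+n_2)\le d$. Any further coordinates carry a separate quadratic and stay at zero, so we ignore them. All workers coincide, and the server forwards their $k$-sparse message unchanged.

Split the coordinates into blocks $0,1,2,3$, each with $n_1$ coordinates of type I and $n_2$ of type II. In round $r$, block $j$ has age $(r-j)\bmod4$. For a small $\theta>0$, consider the following orbit. Entries are listed by age $0,1,2,3$.

| Type | Start $a_r$ | Local end point $b_r$ | Compressor input | Ages held back |
|---|---|---|---|---|
| I | $(1,1,-1,0)$ | $(\theta,-\theta,0,1)$ | $(1-\theta,2,-1,-1)$ | $0$ |
| II | $\frac13(1,1,1,-2)$ | $\frac13(0,0,0,1)$ | $\frac13(1,2,3,-3)$ | $0,1$ |

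Exactly $k$ inputs have magnitude at least $1$, and the others have magnitude at most $1-\theta$. Substitution shows that this is a four-periodic orbit of Algorithm 1, provided $S(a_r)=b_r$.

**The hypotheses of Lemma 5.** We claim that

$$\big\langle a_r-b_r,\ z-\tfrac12(a_r+b_r)\big\rangle<0\quad\text{for }z=b_s\ (\text{all }s)\text{ and }z=a_s\ (s\not\equiv r\bmod4).\tag{12}$$

First take $\theta=0$. For type I, the difference is $(1,1,-1,-1)$, and its inner product with the midpoint is $1$. Its inner products with the cyclic shifts of $b_r$ are $\pm1$. Those with the nontrivial shifts of $a_r$ are $1,-3,-1$. So type I contributes at most zero.

For type II, omit the factors $\frac13$. The difference is $(1,1,1,-3)$, the midpoint gives $3$, and each relevant shift gives $1$ or $-3$. This contribution is strictly negative. Hence (12) holds at $\theta=0$, and we fix a small $\theta>0$ for which it still holds.

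The four points $b_r$ are distinct and have equal norms. For any $\tau>0$, a whole neighborhood of $z_r=(1+\tau)b_r$ therefore projects to $b_r$ in their convex hull. By (12), the hypotheses of Lemma 5 hold for small $\tau$ and then small $\rho$.

Take $V$ to be the vectors that are constant on each of the eight classes given by block and type. Its codimension is at least $8$. Every class has at least two coordinates, so there is a unit vector $u\perp V$ supported exactly on the coordinates that the orbit sends in round $0$.

**Entering the orbit.** Let $e^\circ$ be the orbit's residual at the start of round $1$. Apply Lemma 5 with $a=a_1$ and $b=a_1-e^\circ$, and start at $x_0=a_1+\lambda u$. For small $\zeta$, top-$k$ selects the support of $u$. The model and the residual are then within $\zeta$ of $(a_1,e^\circ)$, and the residual is exactly zero on the coordinates just sent.

**Staying near the orbit.** Consider one coordinate, with local end point $y$. Holding it back maps $(x,e)$ to $(x,e+x-y)$, while sending it gives $(y-e,0)$. Each coordinate is sent at ages $2$ and $3$. It therefore reaches age $0$ with zero residual and model error at most $\zeta$, regardless of earlier errors. It is then held for at most two rounds.

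Consequently, all errors stay at most $5\zeta$ as long as the selected sets follow the table and Lemma 5 applies. For small $\zeta$, this error bound preserves both conditions, so it holds forever by induction. The local end points visit neighborhoods of four distinct points cyclically. Strong convexity gives $\liminf\mathcal G>0$. ∎

### Proof of Proposition 1

On a quadratic with $\sigma=0$, we have $\Delta_r=P(x_r-x^*)$ with $0\preceq P\preceq I$. Hence $\langle\Delta_r,x_r-x^*\rangle\ge\|\Delta_r\|^2$, and (6) gives $(2-\Gamma)D^2\le B^2/\beta$. If $\Gamma<2$, Lemma 3 yields $\mathcal G\to0$.

For $\Gamma>2$, take $f(x)=Lx^2/2$, $x_0=1$ and $Q_j(v)=(1+\varepsilon_j)v$. If $\mathcal G\to0$, then $X(w)=\sum_rx_rw^r$ converges for $|w|<1$. The updates give

$$X(w)\Big(1-w+\frac{\beta(1-2^{-p})(1+\varepsilon_1)(1+\varepsilon_2)\,w}{(1+\varepsilon_1w)(1+\varepsilon_2w)}\Big)=1.$$

The bracket equals $1$ at $w=0$. At $w=-1$ it equals $2-(1-2^{-p})\Gamma$, which is negative for large $p$. It therefore vanishes somewhere in $(-1,0)$, a contradiction. ∎
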